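\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}

\title{The $L_\infty$-error of Grenander-type and block estimators\\ in arbitrary dimension and under fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
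\maketitle

\begin{abstract}
Let $f$ be a function on $[0,1]^d$ with negative, H\"older continuous partial derivatives. We consider Grenander-type estimators of $f$ and their multivariate versions, the block max--min and min--max estimators. Suppose that the noise can be approximated locally by a fractional Brownian sheet, with any Hurst indices in $(0,1)$. We prove that the weighted supremum error, outside a shrinking boundary layer, has a Gumbel limit. The rate and the scaling are explicit. The centering is a quantile in a Gaussian reference model and depends on $f$ through a single number. The result covers isotonic regression with random design in every dimension, monotone trends with long memory linear errors, and gamma deconvolution with shape parameter in $(1/2,1]$. It gives asymptotically exact confidence bands when the nuisance parameters are estimated at a polynomial rate.
\end{abstract}

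\noindent\emph{AMS subject classifications.} Primary 62E20, 62G20; secondary 62G15, 60G70, 60G22.

\noindent\emph{Key words and phrases.} Supremum distance, Gumbel distribution, multiple isotonic regression, long-range dependence, deconvolution, confidence band.

\section{Introduction}

The estimators of Grenander \cite{Gre} and Brunk \cite{Bru} are slopes of least concave majorants, or equivalently, min--max averages over intervals. Their pointwise limit theory began with Prakasa Rao \cite{PR} and now reaches well beyond independent observations on the line. Anevski and H\"ossjer \cite{AH} allow long-range dependence, in which case fractional Brownian motion appears in the limit; confidence intervals for that setting are given in \cite{BBS}. Isotonic estimators for deconvolution are studied in \cite{EJZ,An}. For functions of several variables, averaging over rectangles leads to the block estimators of \cite{FLN,DZ}. Han and Zhang \cite{HZ} found their pointwise limit, and Deng, Han and Zhang \cite{DHZ} derived pointwise confidence intervals.

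Simultaneous inference requires the distribution of the largest error, and here the theory is much narrower. Durot, Kulikov and Lopuha\"a \cite{DKL} proved that the supremum error of a Grenander-type estimator is asymptotically Gumbel when the function has one variable and the noise is Brownian. Their proof uses the extremal theorem in \cite{HL}, which depends on Groeneboom's \cite{Gro} description of the limiting process as a Markov process governed by Airy functions. No such description is available for fractional noise or for a Brownian sheet. We know of no limit law for the supremum error in either case. There are general uniform bounds of other kinds \cite{DL,WC}, and there are finite-sample confidence bands that control all local averages at once \cite{Du,YB,DMS}. These do not determine the distribution of the error.

In this paper we obtain the Gumbel limit in every dimension and for all Hurst indices, together with the exact rate of convergence. The leading constant solves a variational problem, which we evaluate in the univariate long memory case. Asymptotically exact confidence bands follow. Two restrictions should be stated at the outset. For $d\ge2$ we treat the block estimators, which differ from the least squares estimator. Also, in contrast with \cite{DKL}, the centering sequence is not given in closed form. It is a quantile in a completely specified Gaussian model.

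The proof needs no formula for the law of the limiting process. A large deviation principle gives the tail of the local maximal error on the logarithmic scale, which is normally far too rough for an extremal limit theorem. Our main tool, Theorem~\ref{th:over}, shows that it is sufficient for estimators that preserve order and commute with the addition of constants. A small shift of the noise then moves the maximal error by a known amount, and the Cameron--Martin formula gives the resulting change in probability. For $d\ge2$ the estimator depends on long thin rectangles, so the shift has to be made on an unbounded cross, centered at the random location of the maximum. Splitting according to this location is a familiar device for maxima of Gaussian vectors; see, for example, \cite{CCK}. Here the variables being maximized are nonlinear functionals of the noise.

Section~\ref{sec:main} contains the assumptions, three examples and the main results. The corresponding results for the limiting process are stated in Section~\ref{sec:limit} and proved in Section~\ref{sec:prooflimit}. They are carried over to the estimator in Section~\ref{sec:proofmain}. The examples are verified in Section~\ref{sec:examples}.

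\section{Assumptions and main results}\label{sec:main}

Inequalities between vectors are coordinatewise. We write $\one=(1,\dots,1)$, $\Sigma(x)=\sum_ix_i$ and $|x|=\sum_i|x_i|$. A rectangle $A=(s,t]=A_1\times\dots\times A_d$ has volume $|A|$ and center $c_A$. A function of $A$ is also written as a function of $(s,t)$. Fix $w\in[0,1]$, and put
\[
\val(m;\cS,\cT)=w\inf_{s\in\cS}\sup_{t\in\cT}m(s,t)+(1-w)\sup_{t\in\cT}\inf_{s\in\cS}m(s,t).
\]
This quantity is nondecreasing in $m$ and in $\cT$, is nonincreasing in $\cS$, and commutes with the addition of a constant to $m$.

Suppose the data provide a finitely additive real function $F_n$ on the rectangles in $[0,1]^d$, and a finite measure $G_n$. With $m_n(A)=F_n(A)/G_n(A)$, we estimate a decreasing function $f$ by
\begin{equation}\label{eq:est}
\hat f_n(x)=\val\bigl(m_n;\{s:0\le s<x\},\{t:x\le t\le\one\}\bigr),
\end{equation}
where rectangles with $G_n(A)=0$ are omitted. If $d=1$ and $G_n$ is Lebesgue measure, then $\hat f_n$ is the slope of the least concave majorant of $t\mapsto F_n((0,t])$ wherever that slope exists. This is the Grenander-type estimator. In regression, $w=0$ and $w=1$ give the block max--min and min--max estimators, and $w=1/2$ gives the estimator used in \cite{DHZ}.

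Fix $H=(H_1,\dots,H_d)\in(0,1)^d$, and let
\[
\theta_i=1-H_i,\qquad \theta=\sum_i\theta_i,\qquad \alpha=2+2\theta .
\]
The fractional Brownian sheet with index $H$, viewed as a function of rectangles, is the continuous version of
\begin{equation}\label{eq:sheet}
B(A)=\int\cK_A\,\dd W,\qquad
\cK_{(s,t]}(y)=\prod_{i=1}^dc_{H_i}\bigl\{(t_i-y_i)_+^{H_i-1/2}-(s_i-y_i)_+^{H_i-1/2}\bigr\}.
\end{equation}
Here $W$ is white noise on $\R^d$, $y_+^b=y^b1_{\{y>0\}}$, and the constants $c_{H_i}>0$ are such that the $i$th factor has $L_2$-norm $|A_i|^{H_i}$. If all $H_i$ equal $1/2$, then $B=W$.

\subsection{Uniform rate of convergence}

Let $\eps_n\to0$ be the noise level, and put $\delta_n=\eps_n^{1/(1+\theta)}$ and $L_n=\log(1/\eps_n)$. Let $\cR_n(k)$ be the set of rectangles in $[0,1]^d$ all of whose sides have length between $\delta_nL_n^{-k}$ and $\delta_nL_n^k$. We impose the following conditions.
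\begin{itemize}
\item[(A1)] The partial derivatives $\partial_if$ are H\"older continuous and strictly negative on $[0,1]^d$.
\item[(A2)] There are a strictly positive H\"older continuous function $\sigma$ on $[0,1]^d$, and versions of $(F_n,G_n)$ and of fractional Brownian sheets $B_n$ with index $H$, such that for every $k>0$,
\[
\sup_{A\in\cR_n(k)}\Bigl|m_n(A)-f(c_A)-\eps_n\sigma(c_A)\frac{B_n(A)}{|A|}\Bigr|=o_p(\delta_nL_n^{-k}).
\]
\item[(A3)] There is a $C>0$ such that for every $k>0$, with probability tending to one, $C^{-1}|A|\le G_n(A)\le C|A|$ for all $A\in\cR_n(k)$.
\end{itemize}
All H\"older exponents are arbitrary. Condition (A2) is a local form of the embedding assumed in \cite{DKL}. We have three examples in mind.
\begin{itemize}
\item[(E1)] \emph{Multiple isotonic regression.} The pairs $(X_i,Y_i)$ are i.i.d., with $Y_i=f(X_i)+\zeta_i$ and $\E(\zeta_i\mid X_i)=0$. The design density $g$ on $[0,1]^d$ and the function $\nu(x)=\E(\zeta_i^2\mid X_i=x)$ are H\"older continuous and strictly positive. For some $q>d+2$, $\sup_x\E(|\zeta_i|^q\mid X_i=x)<\infty$. The measure $G_n$ is the empirical measure of the design, and $m_n(A)$ is the mean of the $Y_i$ with $X_i\in A$.
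\item[(E2)] \emph{Monotone trend with long memory.} Here $d=1$ and $Y_i=f(i/n)+\sum_{j\ge0}a_j\zeta_{i-j}$, where $a_j=bj^{H-3/2}+O(j^{H-5/2})$, $b>0$ and $1/2<H<1$. The $\zeta_j$ are i.i.d.\ with mean zero, variance one and a finite moment of some order $q>4-2H$. We define $G_n$ and $m_n$ as in (E1).
\item[(E3)] \emph{Deconvolution.} Here $d=1$ and $Z_1,\dots,Z_n$ are i.i.d.\ copies of $X+Y$, where $Y$ is independent of $X$ and standard gamma with shape $\beta\in(1/2,1]$. The variable $X$ is bounded below, and its density is bounded and H\"older continuous on $\R$. We estimate $f(x)=\P(X>x)$ on $[0,1]$. Let $P$ be the gamma distribution function with shape $1-\beta$ (a unit step if $\beta=1$), and put $\Pi(t)=P(t)+\int_0^tP$. The isotonic inverse estimator is obtained with Lebesgue measure for $G_n$ and
\[
F_n((s,t])=t-s-\frac1n\sum_{i=1}^n\{\Pi(t-Z_i)-\Pi(s-Z_i)\}.
\]
\end{itemize}

\begin{prop}\label{prop:ex}
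Assume \textup{(A1)}. Then \textup{(A2)} and \textup{(A3)} hold
\begin{itemize}
\item in \textup{(E1)}, with $H_i=1/2$, $\eps_n=n^{-1/2}$ and $\sigma^2=\nu/g$;
\item in \textup{(E2)}, with $\eps_n=n^{H-1}$ and $\sigma=b/\{(H-1/2)c_H\}$;
\item in \textup{(E3)}, with $H=3/2-\beta$, $\eps_n=n^{-1/2}$ and $\sigma=g^{1/2}/\{c_H\Gamma(2-\beta)\}$, where $g$ is the density of $Z_1$.
\end{itemize}
\end{prop}

The error is measured on closed rectangles $D_n$ such that
\begin{equation}\label{eq:D}
\liminf_n|D_n|>0\quad\text{and}\quad D_n\subset[\delta_n^\gamma,1-\delta_n^\gamma]^d\quad\text{for some }\gamma\in(0,1).
\end{equation}
Define
\begin{equation}\label{eq:rN}
r_n(x)=\Bigl(\eps_n\sigma(x)\prod_i|\partial_if(x)|^{\theta_i}\Bigr)^{1/(1+\theta)},\qquad
N_n=\int_{D_n}\prod_i\frac{|\partial_if(x)|}{r_n(x)}\,\dd x,
\end{equation}
and
\[
S_n=\sup_{x\in D_n}\frac{|\hat f_n(x)-f(x)|}{r_n(x)}.
\]
The function $r_n\asymp\delta_n$ is the scale of the pointwise error. The number $N_n\asymp\delta_n^{-d}$ counts the averaging rectangles of typical size that fit in $D_n$.

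\begin{theo}\label{th:rate}
Assume \textup{(A1)--(A3)} and \eqref{eq:D}. Then
\[
S_n=(J^{-1}\log N_n)^{1/\alpha}\,(1+o_p(1)),
\]
where $J\in(0,\infty)$ depends only on $H$ and $w$ and is defined in \eqref{eq:J}. If $d=1$ and $1/2\le H<1$, then
\begin{equation}\label{eq:Jexp}
J^{-1}=\frac{4H\,\Gamma(H+1/2)\,\Gamma(3-H)}{\sqrt\pi}\,\frac{(3-2H)^{3-2H}}{(2-2H)^{2-2H}}.
\end{equation}
\end{theo}

Thus the exact order of $\sup_{D_n}|\hat f_n-f|$ in (E1), (E2) and (E3) is, respectively,
\[
\Bigl(\frac{\log n}{n}\Bigr)^{1/(d+2)},\qquad
\Bigl(\frac{\log n}{n^{2-2H}}\Bigr)^{1/(4-2H)},\qquad
\Bigl(\frac{\log n}{n}\Bigr)^{1/(2\beta+1)}.
\]

\subsection{Limiting distribution}

For $N>1$, the \emph{reference model} has $f(x)=-\Sigma(x)$, $\sigma=1$, domain $[1/3,2/3]^d$, Lebesgue measure for $G_n$, and
\[
m_n(A)=-\Sigma(c_A)+\eps\,\frac{B(A)}{|A|},\qquad \eps=(3N^{1/d})^{-1-\theta}.
\]
The integral in \eqref{eq:rN} then equals $N$. Let $\mu_H(N)$ be the smallest $e^{-1}$-quantile of $S_n$ in this model. It depends only on $N$, $H$ and $w$, and can be found by simulation. Our main result is the following.

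\begin{theo}\label{th:law}
Let $d\ge1$, $H\in(0,1)^d$ and $w\in[0,1]$. Assume \textup{(A1)--(A3)} and \eqref{eq:D}. Then for every $y\in\R$,
\[
\P\Bigl(\alpha\log N_n\Bigl\{\frac{S_n}{\mu_H(N_n)}-1\Bigr\}\le y\Bigr)\to\exp(-e^{-y}).
\]
The same holds with $N_n$ replaced by any sequence $N_n'$ such that $N_n'/N_n\to1$.
\end{theo}

Take $d=1$, $H=1/2$ and $\eps_n=n^{-1/2}$. Then $J=1/6$, $\alpha\log N_n\sim\log n$ and $\mu_H(N_n)\sim(2\log n)^{1/3}$, in agreement with Theorem~2.2 of \cite{DKL}. In that case \cite{DKL} also gives an expansion of the centering and allows a thinner boundary layer.

\subsection{Confidence bands}

Let $\hat H$, $\hat\sigma_n(x)$ and $\hat b_i(x)$ be estimators of $H$, $\eps_n\sigma(x)$ and $|\partial_if(x)|$. Define $\hat\alpha$, $\hat r_n$ and $\hat N_n$ by substitution.

\begin{cor}\label{cor:band}
Assume \textup{(A1)--(A3)} and \eqref{eq:D}. Suppose that for some $c>0$,
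\[
|\hat H-H|+\sup_{D_n}\Bigl|\frac{\hat\sigma_n}{\eps_n\sigma}-1\Bigr|+\max_i\sup_{D_n}\bigl|\hat b_i-|\partial_if|\bigr|=O_p(\eps_n^c).
\]
Then for every $y\in\R$, the probability that
\[
|\hat f_n(x)-f(x)|\le\hat r_n(x)\,\mu_{\hat H}(\hat N_n)\Bigl(1+\frac{y}{\hat\alpha\log\hat N_n}\Bigr)\quad\text{for all }x\in D_n
\]
tends to $\exp(-e^{-y})$.
\end{cor}

Any polynomial rate suffices, so the preliminary estimators may be crude. Suppose, for instance, that $D_n$ is a fixed rectangle in $(0,1)^d$. Theorem~\ref{th:rate}, applied on a larger rectangle, shows that $\hat b_i$ can be taken to be an absolute difference quotient of $\hat f_n$ with step $\delta_n^\kappa$, for any $\kappa\in(0,1)$.

\section{The limiting process}\label{sec:limit}

On the scale of the largest errors, $f$ is linear and the noise is small. We therefore introduce a parameter $\ell\to\infty$, which will play the role of $\log N_n$, and put $\xi=B/\sqrt\ell$. By a path we mean a continuous additive function of rectangles in $\R^d$. For a path $\xi$ and $0<\rho\le R\le\infty$, define
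\[
e_x^{\rho,R}(\xi)=\val\Bigl(A\mapsto\frac{\xi(A)}{|A|}-\Sigma(c_A-x);\ [x-R\one,x-\rho\one],\ [x+\rho\one,x+R\one]\Bigr).
\]
This is the error at $x$, computed with resolution $\rho$ and range $R$. From now on,
\[
\eta=1/\lceil\ell^2\rceil,\qquad R=\ell^{3\theta+2},\qquad e_x=e_x^{\eta,R}.
\]

The Cameron--Martin space $\cH$ consists of the paths $h(A)=\E[ZB(A)]$, with $Z$ in the closed linear span of $B$. We write $\|h\|^2=\Var Z$ and $\langle h,\xi\rangle=Z/\sqrt\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\frac{|h(A)|}{|A|}\le\frac{\|h\|}{\omega(A)},\qquad\text{where }\omega(A)=\prod_i|A_i|^{\theta_i}.
\end{equation}
A bounded function $h$ on $\R^d$ is called \emph{admissible} if $A\mapsto\int_Ah$ belongs to $\cH$, and it is then identified with this path. The norm is translation invariant. By self-similarity, dilating the $i$th argument of $h$ by a factor $b$ multiplies the norm by $b^{\theta_i}$.

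The first result does not use the particular form of $e_x$.

\begin{theo}\label{th:over}
Let $X_\ell$ be finite subsets of a fixed bounded set in $\R^d$, with $\log\#X_\ell=o(\ell)$. Let $\Phi_x$, $x\in X_\ell$, be measurable real functionals of paths, which may depend on $\ell$. Put $M=\max_x\Phi_x(\xi)$ and fix $v\in\R$. Assume the following.
\begin{itemize}
\item[\textup{(i)}] For $v'$ near $v$, $-\ell^{-1}\log\P(M>v')\to I(v')$, where $I$ is continuously differentiable and $\lambda=I'(v)>0$.
\item[\textup{(ii)}] $\Phi_x(\xi+h)\le\Phi_x(\xi)+\tau$ for all paths $\xi$, all $\tau\ge0$ and all admissible $h\le\tau$.
\item[\textup{(iii)}] There are an admissible $\psi$ with $0\le\psi\le1$, and sets of paths $\cG$ with $\limsup\ell^{-1}\log\P(\xi\notin\cG)<-I(v)$, such that
\[
\Phi_x\bigl(\xi+\tau\psi(\cdot-x)\bigr)=\Phi_x(\xi)+\tau\qquad\text{for }\xi\in\cG,\ x\in X_\ell,\ \tau\in[0,1].
\]
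Moreover, $\psi$ is a limit in $\cH$ of compactly supported admissible functions with values in $[0,1]$.
\end{itemize}
Then for all $v_\ell\to v$ and $y\in\R$,
\[
\frac{\P(M>v_\ell+y/\ell)}{\P(M>v_\ell)}\to e^{-\lambda y}.
\]
In addition, $\P(\langle\chi,\xi\rangle\le0\mid M>v_\ell)\to0$ for every smooth compactly supported $\chi:\R^d\to[0,1]$ that equals one on a sufficiently large cube around the origin.
\end{theo}

To describe the function $I$ for the limiting process, let
\begin{equation}\label{eq:J}
\begin{gathered}
J_\rho(v)=\inf\bigl\{\tfrac12\|h\|^2:\ h\in\cH,\ e_0^{\rho,\infty}(h)\ge v\bigr\},\\
J^{(w)}=\lim_{\rho\downarrow0}J_\rho(1),\qquad J=\min\{J^{(w)},J^{(1-w)}\}.
\end{gathered}
\end{equation}
The limit exists by Lemma~\ref{lem:ldp}. For an integer $K\ge1$, put
\[
M_K=\max_{x\in\eta\Z^d\cap[0,K)^d}|e_x(\xi)|,\qquad p_K(v)=\P(M_K>v).
\]

\begin{theo}\label{th:tail}
For every $K\ge1$, every sequence $v_\ell\to v>0$ and every $y\in\R$,
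\[
\ell^{-1}\log p_K(v_\ell)\to-Jv^\alpha\qquad\text{and}\qquad
\frac{p_K(v_\ell+y/\ell)}{p_K(v_\ell)}\to\exp(-\alpha Jv^{\alpha-1}y).
\]
\end{theo}

\section{Proofs of Theorems \ref{th:over} and \ref{th:tail}}\label{sec:prooflimit}

Positive constants $c$ and $C$ may differ between occurrences. We use the Cameron--Martin formula, the Gaussian large deviation principle, Dudley's entropy bound and the Gaussian concentration inequality; see \cite{Bog}. For step functions $\phi$, the spectral representation of the sheet gives
\begin{equation}\label{eq:spec}
\Var\int\phi\,\dd B=C\int|\hat\phi(z)|^2\prod_i|z_i|^{1-2H_i}\,\dd z.
\end{equation}
If $h$ is smooth with compact support, then $\int|\hat h|^2\prod_i|z_i|^{2H_i-1}<\infty$. By Parseval's identity, $\phi\mapsto\int\phi h$ is then bounded for the norm defined by \eqref{eq:spec}. Hence every such $h$ is admissible.

\begin{proof}[Proof of Theorem~\ref{th:over}]
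Write $p(v)=\P(M>v)$ and $\psi_x=\psi(\cdot-x)$. Let $\P_\ell$ and $\E_\ell$ refer to the conditional law given $M>v_\ell$. For a measurable set $E$ of paths and $h\in\cH$, the Cameron--Martin formula reads
\[
\P(\xi\in E+h)=\E\bigl[\exp\{-\ell\langle h,\xi\rangle-\ell\|h\|^2/2\};\ \xi\in E\bigr].
\]
Let $h\le1$ be admissible and $\tau\ge0$. By (ii), subtracting $\tau h$ maps $\{M>v_\ell\}$ into $\{M>v_\ell-\tau\}$. Therefore
\begin{equation}\label{eq:down}
\frac{p(v_\ell-\tau)}{p(v_\ell)}\ge\E_\ell\exp\{\ell\tau\langle h,\xi\rangle-\ell\tau^2\|h\|^2/2\}.
\end{equation}
Next, order $X_\ell$ and let $x^*$ be the first point at which $M$ is attained. Let $\tau\in[0,1]$. On $E_x=\cG\cap\{M>v_\ell,\ x^*=x\}$, adding $\tau\psi_x$ raises $\Phi_x$ by exactly $\tau$ and every other $\Phi_{x'}$ by at most $\tau$. It thus raises $M$ by $\tau$ and leaves $x^*$ unchanged. The sets $E_x+\tau\psi_x$ are consequently disjoint subsets of $\{M>v_\ell+\tau\}$, and
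\begin{equation}\label{eq:up}
\frac{p(v_\ell+\tau)}{p(v_\ell)}\ge\E_\ell\bigl[\exp\{-\ell\tau\langle\psi_{x^*},\xi\rangle-\ell\tau^2\|\psi\|^2/2\};\ \cG\bigr].
\end{equation}

We first use these inequalities with a small fixed $\tau$. By (i) and monotonicity of $p$,
\[
\lim_{\ell\to\infty}\frac1\ell\log\frac{p(v_\ell\pm\tau)}{p(v_\ell)}=\mp\lambda\tau+o(\tau)\qquad\text{as }\tau\downarrow0.
\]
Fix $\epsilon\in(0,1)$. Markov's inequality and \eqref{eq:down} show that for large $\ell$,
\begin{equation}\label{eq:upper}
\P_\ell(\langle h,\xi\rangle>\lambda+\epsilon)\le e^{-c\ell},
\end{equation}
uniformly over admissible $h\le1$ in any bounded subset of $\cH$. In the same way, \eqref{eq:up} gives $\P_\ell(\cG,\ \langle\psi_{x^*},\xi\rangle<\lambda-\epsilon)\to0$. Moreover, $\P_\ell(\cG)\to1$ by (iii). Summing \eqref{eq:upper} over the $e^{o(\ell)}$ functions $\psi_x$, we conclude that
\begin{equation}\label{eq:conc}
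\langle\psi_{x^*},\xi\rangle\to\lambda\quad\text{in }\P_\ell\text{-probability}.
\end{equation}

We also need a nonrandom direction with a similar property. Write $\psi=\psi'+\psi''$, where $\psi'$ has compact support and values in $[0,1]$, and $2I(v)\|\psi''\|^2<\epsilon^2$. The variable $\langle\psi''_x,\xi\rangle$ is centered normal with variance $\|\psi''\|^2/\ell$. Comparing its tail with $p(v_\ell)$ gives
\[
\P_\ell\bigl(\max_x\langle\psi''_x,\xi\rangle>\epsilon\bigr)\to0.
\]
Let $\chi$ be as in the theorem, equal to one on the supports of all $\psi'_x$. The functions $h=(\lambda+1)(\psi'_x-\chi)/\epsilon$ are nonpositive and have bounded norms, so \eqref{eq:upper} gives
\[
\P_\ell\bigl(\max_x\langle\psi'_x-\chi,\xi\rangle>\epsilon\bigr)\to0.
\]
Together with \eqref{eq:conc}, this yields
\begin{equation}\label{eq:chi}
\P_\ell(\langle\chi,\xi\rangle\ge\lambda-3\epsilon)\to1.
\end{equation}
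With $\epsilon<\lambda/3$, this proves the last assertion.

Now take $\tau=y/\ell$ with $y>0$, so that the quadratic terms in \eqref{eq:down} and \eqref{eq:up} tend to zero. From \eqref{eq:up} and \eqref{eq:conc},
\[
\liminf p(v_\ell+y/\ell)/p(v_\ell)\ge e^{-\lambda y}.
\]
From \eqref{eq:down} with $h=\chi$ and \eqref{eq:chi}, on letting $\epsilon\downarrow0$,
\[
\liminf p(v_\ell-y/\ell)/p(v_\ell)\ge e^{\lambda y}.
\]
Both hold for every sequence $v_\ell\to v$. Applying the second to $v_\ell+y/\ell$ proves the theorem for $y>0$. The case $y<0$ follows by the same substitution.
\end{proof}

To verify the conditions of Theorem~\ref{th:over}, we start with a bound on the noise and a deterministic localization.

\begin{lem}\label{lem:gauss}
Let $Y$ be a separable centered Gaussian process on a subset of $[-T,T]^k$, $T\ge2$. Suppose that $\E Y_z^2\le1$ and $\E(Y_z-Y_{z'})^2\le T|z-z'|^\kappa$ for some $\kappa>0$. Then there is a $C=C(k,\kappa)$ such that
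\[
\P\bigl(\sup|Y|>C\sqrt{\log T}+y\bigr)\le2e^{-y^2/2},\qquad y>0.
\]
\end{lem}

\begin{proof}
For $\epsilon\le1$, the index set is covered by at most $(T/\epsilon)^C$ balls of radius $\epsilon$ in the intrinsic metric. Apply Dudley's bound and the concentration inequality.
\end{proof}

The sheet is H\"older continuous in mean square as a function of the corners of the rectangle. In our applications the increment condition will therefore hold with $T$ equal to a power of $\ell$ or of $1/\eps_n$. For $\Lambda\ge1$, let $\cG=\cG(\Lambda)$ be the set of paths such that
\[
|\xi(A)|/|A|\le\Lambda/\omega(A)\quad\text{for all }A\subset[-2R,2R]^d\text{ with sides at least }\eta.
\]
Since $B(A)$ has standard deviation $|A|/\omega(A)$, the lemma gives
\begin{equation}\label{eq:G}
\P(\xi\notin\cG)\le e^{-\Lambda^2\ell/4}\qquad\text{for large }\ell.
\end{equation}

\begin{lem}\label{lem:local}
Suppose that $\cS$ and $\cT$ each contain a point within distance $\Delta$ of $x$, and that on $\cS\times\cT$,
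\[
c|x-s|-C|t-x|-\Delta\le m(s,t)\le C|x-s|-c|t-x|+\Delta.
\]
There is a $C'=C'(c,C)\ge1$ such that $\val(m;\cS,\cT)$ does not change when any points at distance more than $C'\Delta$ from $x$ are removed from $\cS$ and $\cT$.
\end{lem}

\begin{proof}
Call the two points $s_0$ and $t_0$. We have $\sup_tm(s_0,t)\le(C+1)\Delta$ and $m(s,t_0)\ge c|x-s|-(C+1)\Delta$. So in $\inf_s\sup_tm$, only points with $|x-s|\le2(C+1)\Delta/c$ matter, both before and after the removal. For these points, $m(s,t)<-(C+1)\Delta\le m(s,t_0)$ once $|t-x|>C'\Delta$ with $C'$ large. The argument for $\sup_t\inf_sm$ is symmetric.
\end{proof}

The next lemma gives condition (i). It also shows that an exceedance is contained in an event of nearly the same cost that depends on a bounded region only.

\begin{lem}\label{lem:ldp}
The limit $J^{(w)}$ in \eqref{eq:J} exists and lies in $(0,\infty)$. Let $v_\ell\to v>0$.
\begin{itemize}
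\item[\textup{(a)}] If $M_K^+=\max_{x\in\eta\Z^d\cap[0,K)^d}e_x(\xi)$, then $\ell^{-1}\log\P(M_K^+>v_\ell)\to-J^{(w)}v^\alpha$.
\item[\textup{(b)}] For every $\epsilon>0$ there is an integer $K_0\ge1$, not depending on $K$, with the following property. For every $K$ and all large $\ell$, there is an event $E$ determined by the restriction of $\xi$ to $[-K_0,K+K_0]^d$ such that
\[
\P(\{M_K>v_\ell\}\setminus E)\le e^{-3\ell}\qquad\text{and}\qquad\P(E)\le e^{-(Jv^\alpha-\epsilon)\ell}.
\]
\end{itemize}
\end{lem}

\begin{proof}
The map $h\mapsto vh(\cdot/v)$, that is, $h(A)\mapsto v^{d+1}h(A/v)$ for paths, multiplies $\|h\|^2$ by $v^\alpha$. Hence
\begin{equation}\label{eq:scale}
J_\rho(v)=v^\alpha J_{\rho/v}(1).
\end{equation}
For $\rho'\le\rho$, the monotonicity of $\val$ in $\cS$ and $\cT$ gives $e_{\rho\one}^{\rho',\infty}\le e_0^{\rho,\infty}+d\rho$. By translation invariance, $J_\rho(1-d\rho)\le J_{\rho'}(1)$. Let $\rho'\downarrow0$ and then $\rho\downarrow0$. In view of \eqref{eq:scale}, we get $\limsup J_\rho(1)\le\liminf J_\rho(1)$, so the limit exists.

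Taking $s=-\one/d$ and using \eqref{eq:CS} gives $e_0^{\rho,\infty}(h)\le1/2+d^\theta\|h\|$ for $\rho\le1/d$. Thus $J^{(w)}>0$. Now let $h\ge0$ be smooth, compactly supported and equal to $d+2$ on $[-d-2,1]^d$. Taking $t=\one$ gives $e_0^{\rho,\infty}(h)\ge1$ for $\rho\le1$. Thus $J^{(w)}<\infty$.

Fix a large $\Lambda$ and a small $\rho$. Let $\xi\in\cG$, let $\ell$ be large, and consider points in $[-1,K+1]^d$. We apply Lemma~\ref{lem:local} with $\Delta=d+\Lambda\eta^{-\theta}$ and with $\Delta=d+\Lambda\rho^{-\theta}$. It shows that neither $e_x$ nor $e_z^{\rho,R_0}$ changes when the ranges of $s$ and $t$ are extended outward to the boundary of $[-2R,2R]^d$. Here $R_0$ depends on $\Lambda$ and $\rho$, but not on $K$ or $\ell$. For $x\in[0,K)^d$, choose $z,z'\in\rho\Z^d$ such that all coordinates of $x-z$ and $z'-x$ lie in $[\rho,2\rho]$. The monotonicity of $\val$ now gives
\begin{equation}\label{eq:sand}
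e_{z'}^{\rho,R_0}(\xi)-2d\rho\le e_x(\xi)\le e_z^{\rho,R_0}(\xi)+2d\rho.
\end{equation}
The number of points $z,z'$ involved does not depend on $\ell$.

The functional $e_0^{\rho,R_0}$ is continuous for uniform convergence on rectangles in $[-R_0,R_0]^d$. By \eqref{eq:CS} and Lemma~\ref{lem:local}, it agrees with $e_0^{\rho,\infty}$ on $\{\|h\|\le\Lambda\}$. Suppose that $\Lambda^2/4>J^{(w)}v^\alpha+3$ and that $\rho$ is small. The Gaussian large deviation principle, stationarity, \eqref{eq:G} and \eqref{eq:sand} show that all limit points of $-\ell^{-1}\log\P(M_K^+>v_\ell)$ lie between $J_\rho(v-4d\rho)$ and $J_\rho(v+4d\rho)$. Letting $\rho\downarrow0$ and using \eqref{eq:scale} proves (a).

The path $\tilde\xi(A)=-\xi(-A)$ has the same law as $\xi$. Moreover,
\begin{equation}\label{eq:refl}
-e_x(\xi)\text{ with weight }w\quad\text{equals}\quad e_{-x}(\tilde\xi)\text{ with weight }1-w,
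\end{equation}
and likewise for $e_x^{\rho,R_0}$. For (b), choose $\Lambda$ large enough for both weights. Let $E$ be the event that $|e_z^{\rho,R_0}(\xi)|\ge v-3d\rho$ for some $z\in\rho\Z^d\cap[-1,K+1]^d$, and take $K_0\ge R_0+1$. The first bound follows from \eqref{eq:G} and \eqref{eq:sand}. The second follows from the large deviation upper bound if $\rho$ is small, and this choice does not depend on $K$.
\end{proof}

It remains to find the function $\psi$ in condition (iii).

\begin{lem}\label{lem:cross}
For every $\Lambda$ there is an admissible $\psi:\R^d\to[0,1]$ such that
\[
e_x\bigl(\xi+\tau\psi(\cdot-x)\bigr)=e_x(\xi)+\tau\qquad\text{for }\xi\in\cG(\Lambda),\ x\in[-R,R]^d,\ \tau\in[0,1].
\]
The function $\psi$ does not depend on $\ell$, and it is a limit in $\cH$ of smooth compactly supported functions with values in $[0,1]$.
\end{lem}

\begin{proof}
Translate $x$ to the origin. Consider any function $m$ on $[-R\one,-\eta\one]\times[\eta\one,R\one]$ with
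\begin{equation}\label{eq:env}
\bigl|m(s,t)-(|s|-|t|)/2\bigr|\le1+\Lambda/\omega(s,t).
\end{equation}
Put $\Lambda_1=\Lambda+1+d/2$. Then $\sup_tm(-\one,t)\le\Lambda_1$ and $m(s,\one)\ge|s|/2-\Lambda_1$. So only points with $|s|\le4\Lambda_1$ matter in $\inf_s\sup_tm$. For these, $m(s,t)<-\Lambda_1\le m(s,\one)$ if $|t|>8\Lambda_1+2\Lambda/\omega(s,t)$. The argument for $\sup_t\inf_sm$ is symmetric. Hence two functions satisfying \eqref{eq:env} have the same value if they agree on all rectangles with
\[
|s|+|t|\le12\Lambda_1\{1+1/\omega(s,t)\}.
\]
A point $y$ of such a rectangle has $|y_i|\le t_i-s_i$. These rectangles therefore lie in the cross
\[
\mathcal C=\Bigl\{y:\ |y|\le12\Lambda_1\Bigl(1+\prod_i|y_i|^{-\theta_i}\Bigr)\Bigr\}.
\]
Suppose that $0\le\psi\le1$ and that $\psi=1$ almost everywhere on $\mathcal C$. The functions $m$ associated with $\xi+\tau\psi$ and with $\xi+\tau$ both satisfy \eqref{eq:env}, and they agree on rectangles in $\mathcal C$. This gives the required identity.

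To construct $\psi$, take a smooth $\phi\ge0$ on $\R$, supported in $\{1/2\le|y|\le2\}$, with $\sum_{k\in\Z}\phi(2^{-k}y)=1$ for $y\ne0$. For $j\in\Z^d$, let $\phi_j(y)=\prod_i\phi(2^{-j_i}y_i)$. Then $\|\phi_j\|=C\omega_j$, where $\omega_j=2^{\sum_i\theta_ij_i}$. Let $\psi$ be the sum of those $\phi_j$ whose support meets $\mathcal C$. It suffices to show that the corresponding $\omega_j$ are summable, for the series then converges in $\cH$ as well as boundedly and pointwise.

For each fixed $k_0$, the sum over $\max_ij_i\le k_0$ is finite. If $k_0$ is large, $\max_ij_i=k>k_0$ and the support of $\phi_j$ meets $\mathcal C$, then $\omega_j\le C2^{-k}$. For $0<\kappa<1/(1+\theta)$, these terms add up to at most
\[
C2^{-(1-\kappa)k}\sum_{j\le k\one}\omega_j^\kappa\le C2^{-(1-\kappa-\kappa\theta)k},
\]
which is summable in $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
Theorem~\ref{th:over} applies to $M_K^+$. Condition (i) is Lemma~\ref{lem:ldp}(a). Condition (ii) follows from the properties of $\val$. Condition (iii) follows from Lemma~\ref{lem:cross} and \eqref{eq:G} with $\Lambda$ large. By \eqref{eq:refl} and stationarity, the theorem also applies to $M_K^-=\max_x\{-e_x(\xi)\}$, regarded as a functional of $\tilde\xi$, with the constant $J^{(1-w)}$.

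Take an even function $\chi$ that serves for both. Then $\langle\chi,\tilde\xi\rangle=-\langle\chi,\xi\rangle$, so
\begin{align*}
\P(M_K^+>v_\ell,\ M_K^->v_\ell)&\le\P(M_K^+>v_\ell,\ \langle\chi,\xi\rangle\le0)+\P(M_K^->v_\ell,\ \langle\chi,\tilde\xi\rangle\le0)\\
&=o(p_K(v_\ell)).
\end{align*}
Thus $p_K(v_\ell)\sim\P(M_K^+>v_\ell)+\P(M_K^->v_\ell)$ for every sequence $v_\ell\to v$. If $J^{(w)}\ne J^{(1-w)}$, the term with the larger constant is negligible. Otherwise both terms have the same ratio limit. The theorem follows in either case.
\end{proof}

\section{Proofs of Theorems \ref{th:rate} and \ref{th:law} and Corollary \ref{cor:band}}\label{sec:proofmain}

In this section (A1)--(A3) and \eqref{eq:D} are in force, and we drop the index $n$ from $\eps_n$, $\delta_n$ and $L_n$. Let $N=N_n'$ be any sequence with $N/N_n\to1$, and put
\[
\ell=\log N\asymp L,\qquad u=\ell^{1/\alpha},\qquad V=N/u^d,\qquad v_*=J^{-1/\alpha},\qquad\lambda=\alpha Jv_*^{\alpha-1}=\alpha/v_*.
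\]
Divide $D_n$ by a grid into congruent boxes $U$ with sides of order $\delta^{1/2}$. In each box we use the local coordinates and the local noise
\[
T_U(y)=c_U+(b_1y_1,\dots,b_dy_d),\qquad b_i=\frac{u\,r_n(c_U)}{|\partial_if(c_U)|},\qquad
\xi_U(A)=\frac{B_n(T_UA)}{\sqrt\ell\,\prod_ib_i^{H_i}}.
\]
Each $\xi_U$ is distributed as $\xi$. All $b_i$ are of order $u\delta$, and by \eqref{eq:rN} the volumes of the sets $T_U^{-1}U$ add up to $V(1+o(1))$. Let $U^+$ and $U^-$ be obtained from $T_U^{-1}U$ by moving every face one unit outward and inward, respectively.

\begin{lem}\label{lem:approx}
We have
\[
\max_U\max_{x\in\eta\Z^d\cap U^-}|e_x(\xi_U)|-o_p(1/\ell)\le\frac{S_n}u\le\max_U\max_{x\in\eta\Z^d\cap U^+}|e_x(\xi_U)|+o_p(1/\ell).
\]
\end{lem}

\begin{proof}
Put $\Delta=\delta L^{3\theta+1}$. By (A2) and Lemma~\ref{lem:gauss}, with probability tending to one, $|m_n(A')-f(c_{A'})|\le\Delta$ for all $A'$ with sides in $[\delta L^{-3},2\delta L^{-3}]$. Any rectangle $A=(s,t]$ with sides at least $\delta L^{-3}$ can be partitioned into such rectangles. Then $m_n(A)$ is a weighted mean of the $m_n(A')$, and by (A3) the weights are comparable to $|A'|/|A|$. For $s\le z\le t$, (A1) gives
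\[
f(c_{A'})-f(z)\le C|z-s|-c|c_{A'}-s|,
\]
and the weighted mean of $|c_{A'}-s|$ is at least a constant times $|t-s|$. Together with the symmetric bound, this yields
\begin{equation}\label{eq:crude}
c|z-s|-C|t-z|-\Delta\le m_n(s,t)-f(z)\le C|z-s|-c|t-z|+\Delta.
\end{equation}

For $x\in U^+$, define
\[
\tilde f_U(x)=\val\bigl(m_n;\ [0,T_U(x-\eta\one)],\ [T_U(x+\eta\one),\one]\bigr).
\]
We have $\eta b_i\ge\delta L^{-3}$ for large $n$, and $Rb_i/\Delta\to\infty$. By \eqref{eq:crude} and Lemma~\ref{lem:local}, the two ranges may be cut off at $T_U(x\mp R\one)$. These points lie in the unit cube by \eqref{eq:D}. The rectangles $T_UA$ that remain belong to $\cR_n(k)$ for a fixed $k$. The definitions of $r_n$ and $b_i$ give
\[
\eps\sigma(c_U)\prod_ib_i^{-\theta_i}=u\,r_n(c_U)/\sqrt\ell.
\]
Hence, uniformly in $U$, $x$ and these rectangles,
\[
\frac{m_n(T_UA)-f(T_Ux)}{u\,r_n(c_U)}=\frac{\xi_U(A)}{|A|}-\Sigma(c_A-x)+o_p(1/\ell).
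\]
Here we used (A2) and replaced $\sigma$ and $\nabla f$ by their values at $c_U$. The replacement costs a positive power of $\delta$ times terms that are at most a power of $L$, by Lemma~\ref{lem:gauss}. It follows that, uniformly,
\begin{equation}\label{eq:tilde}
\frac{\tilde f_U(x)-f(T_Ux)}{u\,r_n(c_U)}=e_x(\xi_U)+o_p(1/\ell).
\end{equation}

If $x+2\eta\one\le y\le x'-2\eta\one$, then
\begin{equation}\label{eq:sand2}
\tilde f_U(x')\le\hat f_n(T_Uy)\le\tilde f_U(x).
\end{equation}
For the upper bound, first shrink the range of $s$ in \eqref{eq:est}, and then enlarge the range of $t$. After the first step no rectangle is omitted, by (A3). The lower bound is symmetric. The function $f(T_Uy)/\{u\,r_n(c_U)\}$ changes by $O(\ell^{-2})$ when $y$ moves by $O(\eta)$. Also $r_n/r_n(c_U)=1+O(\delta^c)$ on $U$. The upper bound of the lemma follows from \eqref{eq:tilde} and \eqref{eq:sand2} by choosing grid points $x,x'$ next to a given $y$. The lower bound follows by taking $y=x\pm2\eta\one$ for a given grid point $x$.
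\end{proof}

Consider a cube $Q=j+[0,K)^d$, $j\in\Z^d$, in the coordinates of a box $U$, and put
\[
M(Q)=\max_{x\in\eta\Z^d\cap Q}|e_x(\xi_U)|.
\]
This variable is distributed as $M_K$. Call $T_U(j+[-K_0,K+K_0]^d)$ the \emph{window} of $Q$. Two cubes, possibly from different boxes, are \emph{separated} if their windows have disjoint interiors.

\begin{lem}\label{lem:pair}
There are $K_0$ and $c_0\in(0,1)$ such that for every $K$, every sequence $v_\ell\to v_*$ and all large $n$,
\[
\P\bigl(M(Q)>v_\ell,\ M(Q')>v_\ell\bigr)\le N^{-1-c_0}
\]
for all separated cubes $Q$ and $Q'$ with side $K$.
\end{lem}

\begin{proof}
The two windows lie on opposite sides of a hyperplane $\{y_i=b\}$. We first show that the noises on the two sides are at a positive angle, by the argument of Helson and Szeg\H o \cite{HS}. On the Fourier side, multiplication by the indicator of $\{y_i>b\}$ is, up to modulation, a linear combination of the identity and the Hilbert transform in $z_i$. The Hilbert transform is bounded on $L_2(\R,|z|^\kappa\dd z)$ for $|\kappa|<1$ \cite{HMW}. By \eqref{eq:spec}, it follows that $\Var Z\le C\Var(Z+Z')$ for all linear functionals $Z$ and $Z'$ of the noise on the two sides. Their correlation is therefore bounded in absolute value by some $\varrho<1$ that depends only on $H$.

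Nelson's hypercontractive inequality \cite{Nel} states that, for two jointly Gaussian families whose linear spans have correlations at most $\varrho$,
\[
\P(E\cap E')\le\{\P(E)\P(E')\}^{1/(1+\varrho)}
\]
whenever $E$ is determined by the first family and $E'$ by the second. Apply this to the events in Lemma~\ref{lem:ldp}(b). Since $Jv_*^\alpha=1$, the probability in the lemma is at most $N^{-2(1-\epsilon)/(1+\varrho)}+2N^{-3}$. It remains to choose $\epsilon$ with $2(1-\epsilon)>1+\varrho$.
\end{proof}

Let $\mathcal Q_K$ consist of the cubes $(K+2K_0)j+[0,K)^d$, $j\in\Z^d$, from all boxes, whose windows lie in their own box. These cubes are pairwise separated, and
\[
\#\mathcal Q_K\sim V(K+2K_0)^{-d}.
\]

\begin{lem}\label{lem:poisson}
If $v_\ell\to v_*$ and $V(K+2K_0)^{-d}p_K(v_\ell)\to t<\infty$, then
\[
\P\Bigl(\max_{Q\in\mathcal Q_K}M(Q)\le v_\ell\Bigr)\to e^{-t}.
\]
\end{lem}

\begin{proof}
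Represent $B_n$ as in \eqref{eq:sheet}, and let $\kappa=c_0/(2d)$. Define $\tilde M(Q)$ in the same way as $M(Q)$, but with the white noise integral restricted to points within distance $N^\kappa$ of $Q$ in local coordinates. Then $\tilde M(Q)$ is independent of the collection of all but $O(N^{\kappa d})$ of the other $\tilde M(Q')$.

At a distance $r\ge|A_i|$ from $A_i$, the $i$th factor of $\cK_A$ is $O(|A_i|r^{H_i-3/2})$. For the rectangles that enter $M(Q)$, the discarded part of $\xi_U(A)/|A|$ therefore has standard deviation at most $\ell^CN^{-\kappa\min_i\theta_i}$. Its increments are dominated in mean square by those of $\xi_U(A)/|A|$. Lemma~\ref{lem:gauss} and the properties of $\val$ give
\[
\P\bigl(|\tilde M(Q)-M(Q)|>\ell^{-2}\bigr)\le N^{-3}.
\]
By Theorem~\ref{th:tail} and monotonicity, $p_K(v_\ell\pm\ell^{-2})\sim p_K(v_\ell)=N^{-1+o(1)}$. Let $v_\ell'$ be either of $v_\ell\pm\ell^{-2}$. The probabilities of the events $\{\tilde M(Q)>v_\ell'\}$ then add up to $t+o(1)$. By Lemma~\ref{lem:pair}, any two of them occur together with probability $O(N^{-1-c_0})$.

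We now use Theorem~1 of \cite{AGG}. Suppose that each event $E_j$ is independent of the family of events outside a neighborhood $\mathcal N_j\ni j$. Then
\[
\Bigl|\P\Bigl(\bigcap_jE_j^c\Bigr)-e^{-\sum_j\P(E_j)}\Bigr|\le\sum_j\sum_{k\in\mathcal N_j}\P(E_j)\P(E_k)+\sum_j\sum_{k\in\mathcal N_j\setminus\{j\}}\P(E_j\cap E_k).
\]
In our case the right-hand side is $O(N^{1+\kappa d}N^{-1-c_0})=o(1)$. Since $\max_Q|\tilde M(Q)-M(Q)|\le\ell^{-2}$ with probability tending to one, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
Let $v_\ell=\inf\{v:Vp_1(v)\le1\}$. The two parts of Theorem~\ref{th:tail} give $v_\ell\to v_*$ and $Vp_1(v_\ell)\to1$. Clearly $p_K\le K^dp_1$. Conversely, a cube of side $K$ contains at least $\{K/(1+2K_0)\}^d$ pairwise separated unit cubes. By Lemma~\ref{lem:pair} and Bonferroni's inequality, all limit points of $V(K+2K_0)^{-d}p_K(v_\ell)$ therefore lie in $[(1+2K_0)^{-2d},1]$.

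Given any subsequence, pass to a further one along which these numbers converge to a limit $t_K$ for every $K$. Let $t>0$ be a limit point of $(t_K)$. These choices depend only on the sequence $N$, and on $H$ and $w$.

The part of the sets $U^+$ that is not covered by $\mathcal Q_K$ is covered by at most $V\{2dK_0/K+o(1)\}$ unit cubes. Apply Lemmas~\ref{lem:approx} and~\ref{lem:poisson}, Theorem~\ref{th:tail}, and a union bound for these unit cubes. We find that all limit points of $\P(S_n/u\le v_\ell+y/\ell)$ lie between
\[
\exp(-t_Ke^{-\lambda y})-\frac{2dK_0}{K}e^{-\lambda y}\qquad\text{and}\qquad\exp(-t_Ke^{-\lambda y}).
\]
The terms $o_p(1/\ell)$ have no effect, because these bounds are continuous in $y$. Letting $K\to\infty$ gives
\begin{equation}\label{eq:sub}
\P(S_n/u\le v_\ell+y/\ell)\to\exp(-te^{-\lambda y}).
\end{equation}

The reference model with parameter $N$ satisfies (A1)--(A3) and \eqref{eq:D}. So \eqref{eq:sub} holds for that model too, along the same subsequence and with the same $t$. Taking quantiles,
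\[
\frac{\mu_H(N)}u=v_\ell+\frac{\log t+o(1)}{\lambda\ell}.
\]
Substitution in \eqref{eq:sub} shows that $\lambda\ell\{S_n-\mu_H(N)\}/u$ converges to the standard Gumbel law. Furthermore, $\lambda/u\sim\alpha/\mu_H(N)$. The limit does not depend on the subsequence, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
By \eqref{eq:sub}, $S_n/u\to v_*$ in probability. It remains to prove \eqref{eq:Jexp}. Let $d=1$ and $\theta=1-H\le1/2$. Put $T=4\theta/(1+2\theta)$, and let $\phi$ be the probability density on $(0,T)$ proportional to $y^{\theta-1/2}(T-y)^{\theta+1/2}$. It is decreasing and has mean $\theta/(1+\theta)$. Define
\[
Z=\int_0^TB((-y,0])\,\{-\phi'(y)\}\,\dd y=\int\phi(-y)\,\dd B(y).
\]
Then $\E[ZB(A)]=\int_A\Psi(-y)\,\dd y$, where $\Psi=\phi$ if $H=1/2$, and otherwise
\[
\Psi(y)=H(2H-1)\int_0^T|y-z|^{-2\theta}\phi(z)\,\dd z.
\]
For $0<\theta<1/2$, the first two of the P\'olya--Szeg\H o relations for Gegenbauer polynomials \cite{PS} give
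\[
\int_{-1}^1|x-z|^{-2\theta}(1-z)(1-z^2)^{\theta-1/2}\,\dd z=\frac{\pi(1-2\theta x)}{\cos\pi\theta},\qquad|x|\le1.
\]
After a change of variables, $\Psi(y)=\Psi_0(1-y)$ on $(0,T)$, with
\[
\Psi_0=\frac{2H\,\Gamma(H+1/2)\,\Gamma(2-H)}{\sqrt\pi}\,\frac{(1+2\theta)^{1+2\theta}}{(2\theta)^{2\theta}}.
\]
The function $\Psi$ is convex on $(T,\infty)$. It is continuously differentiable at $T$, because $|y|^{-2\theta}$ near $0$ and $\phi'$ near $T$ belong to a pair of conjugate $L_p$-spaces. Hence $\Psi(y)\ge\Psi_0(1-y)$ for all $y>0$. For $H=1/2$, the formula for $\Psi$ and this inequality are immediate. In both cases,
\[
\Var Z=\int\Psi\phi=\Psi_0/(1+\theta).
\]

The function $h(y)=\Psi(-y)/\Psi_0$ satisfies $h(y)-y\ge1$ for $y<0$. Choosing $t=0$ gives $e_{-\rho}^{\rho,\infty}(h)\ge1-\rho$. Therefore
\[
J^{(w)}\le\tfrac12\|h\|^2=\frac1{2(1+\theta)\Psi_0}.
\]

Conversely, let $h\in\cH$ satisfy $e_0^{\rho,\infty}(h)\ge1$. Let $G$ be a function with $G(t)-G(s)=h((s,t])-\int_s^t(1+z)\,\dd z$. By \eqref{eq:CS}, $G$ tends to $-\infty$ quadratically at both ends. Since $\inf\sup\ge\sup\inf$, for every $s\le-\rho$ there is a $t\ge\rho$ with $G(t)\ge G(s)$. So $G$ has a global maximum at some $t_0\ge-\rho$, and
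\[
h((t_0-y,t_0])\ge\int_0^y(1-\rho-z)\,\dd z\qquad\text{for all }y>0.
\]
Integrate against $-\phi'(y)\,\dd y$ and apply the Cauchy--Schwarz inequality. This gives
\[
\|h\|(\Var Z)^{1/2}\ge(1+\theta)^{-1}-\rho.
\]
Letting $\rho\downarrow0$, we obtain $1/J^{(w)}=2(1+\theta)\Psi_0$ for every $w$, which is \eqref{eq:Jexp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
The assumptions imply that $\hat r_n/r_n$, uniformly on $D_n$, and $\hat N_n/N_n$ are $1+O_p(L\eps^c)$. By Theorem~\ref{th:law}, it suffices to show that
\begin{equation}\label{eq:cont}
\mu_{H'}(N')/\mu_H(N_n)=1+o(1/L)
\end{equation}
for all nonrandom sequences with $|H'-H|+|N'/N_n-1|\le\eps^{c/2}$.

Put $\delta'=1/(3N'^{1/d})$. If arguments and values are both measured in units of $\delta'$, the reference model with parameters $(H',N')$ has averages $-\Sigma(c_A)+B'(A)/|A|$, where $B'$ is a sheet with index $H'$. Construct $B'$ and a sheet $B$ with index $H$ from the same white noise in \eqref{eq:sheet}. The one-dimensional kernel of $(0,1]$ is a locally Lipschitz function of the Hurst index, with values in $L_2(\R)$. By scaling, $\{B'(A)-B(A)\}/|A|$ has standard deviation at most $L^C\eps^{c/2}$ for rectangles with sides in $[L^{-k},L^k]$. By Lemma~\ref{lem:gauss}, this model satisfies (A2) with index $H$ and noise level $\delta'^{\,1+\theta}$. Its values of $r_n$ and of the integral in \eqref{eq:rN} are $\delta'$ and $N'$ under either index. Apply Theorem~\ref{th:law} to this model with centering $\mu_H(N_n)$, and take $e^{-1}$-quantiles. This gives \eqref{eq:cont}.
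\end{proof}

\section{Proof of Proposition \ref{prop:ex}}\label{sec:examples}

Fix $k$. All bounds below are uniform over $A\in\cR_n(k)$. We write $Y\preceq a$ if $Y=O_p(aL^C)$ for some $C$, and $Y\prec a$ if $Y=O_p(an^{-c})$ for some $c>0$. It is enough to verify (A3) and to show that the error in (A2) is $\prec\delta$.

\begin{proof}[Example \textup{(E1)}]
Here $\delta=n^{-1/(d+2)}$ and $n\delta^d=\delta^{-2}$. Choose $\kappa>0$ with $1/q+\kappa d<1/(d+2)$. Partition $[0,1]^d$ into congruent cubes $Q$ with sides of order $\delta n^{-\kappa}$. Since $n|Q|$ grows like a power of $n$, Bernstein's inequality gives
\[
\max_Q\Bigl|\frac{G_n(Q)}{g(c_Q)|Q|}-1\Bigr|\prec1.
\]
Let $A^\circ$ be the union of the cubes contained in $A$. The number of design points in $A\setminus A^\circ$ is $\preceq\delta^{-2}n^{-\kappa}$. It follows that $G_n(A)/\{g(c_A)|A|\}-1\prec1$, which gives (A3). It also follows that the mean of the $X_i$ in $A$ differs from $c_A$ by $\prec\delta$. By (A1), the mean of the corresponding $f(X_i)$ differs from $f(c_A)$ by $\prec\delta$. It remains to construct a white noise $W$ with
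\begin{equation}\label{eq:couple}
\sum_{X_i\in A}\zeta_i-\{n\nu(c_A)g(c_A)\}^{1/2}W(A)\prec\delta^{-1}.
\end{equation}

We argue conditionally on the design. With probability tending to one, no $|\zeta_i|$ exceeds $n^{1/q}L$. Truncation at this level changes the mean of any partial sum by $O(n^{1/q})$. The sets $A\setminus A^\circ$ pick out only polynomially many subsets of the design. Bernstein's inequality therefore gives
\[
\sum_{X_i\in A\setminus A^\circ}\zeta_i\preceq\delta^{-1}n^{-\kappa/2}+n^{1/q}\prec\delta^{-1}.
\]

Now list the observations cube by cube. By Sakhanenko's theorem \cite{Sak}, independent centered variables $\zeta_i$ can be coupled with independent centered normal variables $\zeta_i'$ of the same variances so that
\[
\E\max_j\Bigl|\sum_{i\le j}(\zeta_i-\zeta_i')\Bigr|^q\le C_q\sum_i\E|\zeta_i|^q.
\]
Thus $\sum_{X_i\in Q}\zeta_i=s_QZ_Q+O_p(n^{1/q})$ uniformly in $Q$. Here $s_Q^2=\sum_{X_i\in Q}\nu(X_i)$, and the $Z_Q$ are independent standard normal given the design. The number of cubes in $A^\circ$ is $\preceq n^{\kappa d}$, so the accumulated error is $\prec\delta^{-1}$.

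Choose $W$ with $W(Q)=|Q|^{1/2}Z_Q$. For $Q\subset A$, the relative difference between $s_Q$ and $\{n\nu(c_A)g(c_A)|Q|\}^{1/2}$ is $\prec1$. A Gaussian union bound over the polynomially many sets $A^\circ$, together with the H\"older continuity of $\nu g$, shows that this replacement costs $\prec\delta^{-1}$. Finally, $\sqrt n\,W(A\setminus A^\circ)\prec\delta^{-1}$ by Lemma~\ref{lem:gauss}, applied to pairs of rectangles. This proves \eqref{eq:couple}.
\end{proof}

\begin{proof}[Example \textup{(E2)}]
Put $m=n\delta=n^{1/(2-H)}$, so that $m\delta=m^H$. Condition (A3) is clear, and the mean of the $f(i/n)$ over $A$ differs from $f(c_A)$ by $\prec\delta$. We show that the sum of the errors over $s<i\le t$ differs from $\sigma B((s,t])$ by $\prec m^H$. Here $0\le s<t\le n$ are integers, and $t-s$ equals $m$ up to powers of $L$. This suffices: we can take $B_n(A)=n^{-H}B(nA)$, and rounding the end points changes $B$ by $\preceq1$.

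Let $a_j=0$ for $j<0$, and $\bar a_j=\sum_{i\le j}a_i$. The sum in question is $\sum_j(\bar a_{t-j}-\bar a_{s-j})\zeta_j$. By \cite{KMT,Maj}, there is a two-sided Brownian motion $W$ from which the partial sums of the $\zeta_j$ differ by $o(|j|^{1/q})$ almost surely. Summation by parts shows that replacing $\zeta_j$ by $W(j)-W(j-1)$ costs
\[
O_p(1)\sum_j|a_{t-j}-a_{s-j}|\,(n+|j|)^{1/q}\preceq n^{1/q}m^{H-1/2}\prec m^H.
\]
Here we used $|a_{t-j}-a_{s-j}|\le C(t-s)(s-j)^{H-5/2}$ for $s-j\ge t-s$, and $q>4-2H$. Moreover,
\[
\bar a_j=\frac{b}{H-1/2}\,j^{H-1/2}+\text{const}+O(j^{H-3/2}),\qquad j\ge1.
\]
So the resulting step kernel differs from $\sigma\cK_{(s,t]}$ by $\preceq m^{1/2}$ in $L_2(\R)$. Since $H>1/2$, a Gaussian union bound over $s$ and $t$ completes the proof.
\end{proof}

\begin{proof}[Example \textup{(E3)}]
Here (A3) is trivial, $\delta=n^{-1/(2\beta+1)}$ and $n^{-1/2}\delta^H=\delta^2$. We have to approximate $F_n(A)$ with an error $\prec\delta^2$. The Laplace transform of $\Pi$ is $(1+z)^\beta/z^2$. Hence $\E\Pi(t-Z_1)=\E(t-X)_+$, and $\E F_n(A)=\int_Af$. This integral differs from $|A|f(c_A)$ by $\prec\delta^2$.

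For $A=(s,t]$, put $\phi_A(z)=\Pi(t-z)-\Pi(s-z)$. These functions have uniformly bounded variation on the support of $g$. By \cite{KMT}, the empirical process of the $Z_i$ is within $O_p(n^{-1/2}\log n)$ of a time-changed Brownian bridge. Integration by parts gives, for a white noise $W$,
\[
F_n(A)-\int_Af=n^{-1/2}\Bigl\{\int\phi_Ag^{1/2}\,\dd W-\int\phi_Ag\int g^{1/2}\,\dd W\Bigr\}+O_p\Bigl(\frac{\log n}n\Bigr).
\]
Since $\beta>1/2$ and $|\int\phi_Ag|\le|A|$, the last two terms are $\prec\delta^2$.

Next, $\Pi(t)-t_+^{1-\beta}/\Gamma(2-\beta)$ agrees almost everywhere with a locally Lipschitz function. So $\phi_Ag^{1/2}$ is within $O(|A|)$ of $\sigma\cK_A$ in $L_2(\R)$, where $\sigma=g^{1/2}/\{c_H\Gamma(2-\beta)\}$. The function $\sigma$ is bounded and H\"older continuous on $\R$, and it is positive on $[0,1]$ by (A1). Splitting the integral at distance $\delta^{1/2}$ from $c_A$ gives
\[
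\bigl\|\{\sigma-\sigma(c_A)\}\cK_A\bigr\|_{L_2}\le C\delta^c|A|^H+C|A|\delta^{(H-1)/2}\prec\delta^H.
\]
By Lemma~\ref{lem:gauss}, $\int\phi_Ag^{1/2}\,\dd W-\sigma(c_A)B(A)\prec\delta^H$. This proves (A2).
\end{proof}

\end{document}
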